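\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Aggregating Conformal Predictors\\ with Overlapping Calibration Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal aggregation combines $K$ predictors into one prediction set. When the predictors are calibrated on different subsets of the data, existing methods merge their p-values or e-values by rules that are valid under arbitrary dependence, and the resulting sets can be arbitrarily larger than necessary. We determine how much of this loss is unavoidable. For every set-preserving voting rule and every distribution of overlaps between the calibration sets, the minimax regret among methods with finite-sample $1-\alpha$ coverage equals the value of an explicit convex program, up to a factor of order $\log\log(nK)$. The upper bound comes from a new calibration procedure that needs only a noisy, possibly signed and non-monotone, estimate of the miscoverage. With disjoint calibration sets, the regret vanishes only for randomized averages of all-or-nothing e-values. The picture changes when each predictor sees each of the $n$ calibration points with probability $\rho$. Up to logarithmic factors, the intersection of the $K$ sets can then be calibrated with regret $1/n$ if $\rho\ge 1/2$ and $n^{-\rho/(2-3\rho)}$ if $\rho<1/2$, even when no point is shared by all predictors. With $K$ of order $\log n$, randomized majority vote costs $1/\log n$ and majority vote costs a constant.
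\end{abstract}

Conformal prediction (CP) turns a fitted predictor into a prediction set with finite-sample coverage \citep{vovk2005}. Often several predictors are available, and one would like to combine them. If they share a calibration set, one can aggregate their scores and calibrate the aggregate. This adapts automatically to the dependence between the predictors.

The problem is harder when each predictor has its own calibration set. \citet{alami2026} address this case by converting each conformal p-value into an e-value with a set-preserving P2E calibrator and taking a weighted average. In their experiments, each predictor is calibrated on a random $60\%$ to $100\%$ of a common pool. Their methods, WECA and UR-WECA, are valid under arbitrary dependence, as are all the baselines they compare with. None of these methods uses the overlaps to relax the worst-case threshold.

It is not obvious that the overlaps can be used for this. The aggregated score can be computed only at points shared by all $K$ predictors, and the number of such points decays exponentially in $K$. We therefore ask: \emph{how close can a valid method come to the aggregated set that one would use if the dependence were known?}

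We answer this question for all voting rules and all overlap designs. In some cases the e-value approach is the only one that can be calibrated without loss. In others, the cost of unknown dependence disappears at nearly the rate $1/n$, although the joint law of the scores cannot be learned.

Our contributions are the following.
\begin{enumerate}
\item We show that all rules valid under arbitrary dependence can be inefficient by an unbounded factor (Proposition~\ref{prop:separation}).
\item We give a procedure that turns an estimate of the miscoverage with bias $b$ and variance $v$ per observation into a valid threshold. Its regret is essentially $b+v/n$, whereas a confidence bound costs $b+\sqrt{v/n}$ (Proposition~\ref{prop:feedback}).
\item We prove that, with the best such estimate, this procedure is minimax optimal up to an iterated logarithm (Theorem~\ref{thm:main}).
\item We identify the rules that disjoint calibration sets can support (Corollary~\ref{cor:limit}), and compute the optimal rates of the standard rules under random overlaps (Theorem~\ref{thm:rates}).
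\end{enumerate}

\section{Background and notations}

Fix $\alpha\in(0,1)$ and put $\alpha_*=\min(\alpha,1-\alpha)$. We write $[K]=\{1,\dots,K\}$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless a subscript or the text says otherwise.

\subsection{Conformal aggregation with overlapping calibration sets}

We are given $K$ pretrained nonconformity scores $s=(s_1,\dots,s_K):\mathcal X\times\mathcal Y\to\R^K$. The pairs $(X_i,Y_i)$, $i\le n+1$, are i.i.d., and $S_i=s(X_i,Y_i)$ has law $\mu$. We assume that $\mu$ belongs to the class $\mathcal P$ of laws on $\R^K$ with atomless marginals. The dependence between the coordinates is arbitrary.

A \emph{design} is a known distribution $\mathsf D$ on subsets of $[K]$. The sets $O_1,\dots,O_n$ are drawn from $\mathsf D$, independently of each other and of the data. Point $i$ belongs to the calibration set of predictor $k$ when $k\in O_i$. Thus we observe only
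\[
\bigl(O_i,\ (S_{ik})_{k\in O_i}\bigr),\qquad i=1,\dots,n.
\]
The calibration sets are disjoint when each $O_i$ is a singleton. In the \emph{$\rho$-independent design}, each $k$ belongs to $O_i$ independently with probability $\rho$. All $K$ scores can be evaluated at test time.

Let $U\sim\mathrm{Unif}(0,1)$ be independent of everything else. We also write $\mu$ for the joint law of $(S_{n+1},U)$. A \emph{method} maps the observations, and possibly auxiliary randomness, to a set $\hat A\subseteq\R^K\times(0,1)$. It predicts
\[
\mathcal C(X_{n+1})=\bigl\{y:(s(X_{n+1},y),U)\in\hat A\bigr\}.
\]
The method is \emph{valid} if $\E\,\mu(\hat A)\ge1-\alpha$ for every $\mu\in\mathcal P$.

\subsection{Set-preserving voting rules}

At threshold $t$, predictor $k$ votes against a candidate if $s_k>t$. Let $z_t(s)=(\one\{s_k>t\})_{k\in[K]}$ be the vector of votes.

\begin{definition}
A \emph{voting rule} is a nondecreasing map $\phi:\{0,1\}^K\to[0,1]$ with $\phi(0,\dots,0)=0$ and $\phi(1,\dots,1)=1$. Its acceptance set at threshold $t\in[-\infty,\infty]$ is
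\[
A_t=\{(s,u):\phi(z_t(s))\le u\}.
\]
\end{definition}

So $\phi(z)$ is the probability of excluding a candidate that receives the votes $z$. The two boundary conditions express set-preservation: if the $K$ individual sets coincide, aggregation returns that set. Using one threshold for all predictors is only a normalization. Each score may first be passed through a strictly increasing map, chosen for instance on a separate tuning split.

The main examples follow, with $\bar z=K^{-1}\sum_k z_k$.
\begin{itemize}
\item The \emph{weighted average} is $\phi(z)=\sum_k\omega_kz_k$, with $\omega$ in the simplex. This is the rule of UR-WECA with the all-or-nothing calibrator $F_{\mathrm{AoN}}(p)=\alpha^{-1}\one\{p\le\alpha\}$, which is the large-sample limit of the P2E calibrators of \citet{alami2026}.
\item The \emph{union} is $\phi(z)=\min_kz_k$. This is the rule of WECA with $F_{\mathrm{AoN}}$ and positive weights.
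\item The \emph{intersection} is $\phi(z)=\max_kz_k$, as used by COLA \citep{xu2025}.
\item \emph{Majority vote} (CM) is $\phi(z)=\one\{\bar z\ge1/2\}$, and \emph{randomized majority vote} (CR) is $\phi(z)=\min(1,2\bar z)$ \citep{gasparin2024}.
\end{itemize}

The aggregated score $T(s,u)=\min\{t:(s,u)\in A_t\}$ is one of the coordinates of $s$, and $A_t=\{T\le t\}$. The miscoverage
\[
G(t)=\mu(T>t)=\E\,\phi(z_t(S_1))
\]
is therefore continuous, and $G(T)$ is uniform on $(0,1)$. The \emph{oracle set} is $A^*=A_q$, where $G(q)=\alpha$.

\subsection{Measuring efficiency}

We charge a method for over-covering and for departing from the oracle set.

\begin{definition}
The \emph{regret} of a valid method is
\begin{equation}\label{eq:regret}
\Reg_\mu(\hat A)=\bigl\{\E\,\mu(\hat A)-(1-\alpha)\bigr\}+2\,\E\int_{\hat A\triangle A^*}|G(T)-\alpha|\,d\mu .
\end{equation}
The \emph{minimax regret} $\Reg_n=\Reg_n(\phi,\mathsf D)$ is the infimum of $\sup_{\mu\in\mathcal P}\Reg_\mu(\hat A)$ over all valid methods.
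\end{definition}

For a method that selects a threshold $\hat t$, the regret reduces to
\begin{equation}\label{eq:regret-t}
\Reg_\mu(A_{\hat t})=\alpha-\E\,G(\hat t)+\E\bigl(G(\hat t)-\alpha\bigr)^2 .
\end{equation}
Split CP with fully observed scores has regret of order $1/n$.

The regret measures excess size in a way that does not depend on the scale of the scores. Under a smoothness condition, the excess expected size of a threshold method is at most a constant times its regret. Conversely, if $\phi$ takes values in $\{0,1\}$, then every $\mu$ arises from a regression problem in which the excess expected length of every valid method is of the order of its regret. Appendix~\ref{app:size} proves both facts.

\section{A minimax-optimal joint calibrator}

This section contains the main theorem. All proofs are in Appendices~\ref{app:comparison} and~\ref{app:proofs}.

\subsection{Limitations of merging under arbitrary dependence}

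Let $P_k(y)$ be the conformal p-value computed by predictor $k$ from its own calibration set. Call a possibly randomized rule for merging $P_1,\dots,P_K$ \emph{dependence-free} if it accepts with probability at least $1-\alpha$ whenever each input is a p-variable on its conformal grid. WECA and UR-WECA are dependence-free for any calibrator and any weights tuned on a separate split. So are Bonferroni intersections, CM, CR and p-value averaging, when run at levels that guarantee $1-\alpha$ coverage.

\begin{proposition}\label{prop:separation}
Let $0<\varepsilon\le\alpha/8$ and $K\ge4/\alpha$. There is a regression problem with $\mathcal Y=[0,1]$ in which, for every design and every $n$:
\begin{enumerate}
\item every dependence-free rule has expected length at least $1-\alpha$;
\item any valid threshold for the intersection rule with regret $\Reg$ has expected length at most $2\varepsilon+4\Reg/\alpha^2$.
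\end{enumerate}
\end{proposition}

Thus no improvement of the individual p-to-e calibrators can remove the loss. Restricting attention to the points shared by all predictors does not solve the problem either. The $\rho$-independent design has $n\rho^K$ such points on average, so typically none once $K$ exceeds a multiple of $\log n$.

\subsection{Our joint calibrator}

We calibrate all the votes observed at a calibration point together.

\begin{definition}
A \emph{joint calibrator} is a real function $g(O,z_O)$ of a set $O\subseteq[K]$ and the votes $z_O=(z_k)_{k\in O}$. With $O\sim\mathsf D$, its bias and variance are
\[
b(g)=\max_{z}\bigl|\E\,g(O,z_O)-\phi(z)\bigr|,\qquad
v(g)=\min_{c\in\R}\max_z\E\bigl(g(O,z_O)-c\bigr)^2 .
\]
For real $n>0$, the \emph{price} of the rule $\phi$ under the design $\mathsf D$ is
\begin{equation}\label{eq:price}
\Gamma_n=\Gamma_n(\phi,\mathsf D)=\inf_g\Bigl\{b(g)+\frac{v(g)}n\Bigr\}.
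\end{equation}
\end{definition}

This is a finite-dimensional convex program that involves neither $\mu$ nor $\alpha$. Unlike in a mean squared error, the bias is not squared.

A joint calibrator turns point $i$ into an estimate $\ell_i(t)=g(O_i,z_t(S_i)_{O_i})$ of $G(t)$. The useful calibrators can take negative values and oscillate in $t$, so neither Markov's inequality nor the usual rank argument applies. The next result shows that monotonicity of $G$ is enough. Put
\[
\Lambda=3+\lceil\log_2\log_2(4nK)\rceil .
\]

\begin{proposition}\label{prop:feedback}
Let $G:[-\infty,\infty]\to[0,1]$ be continuous and nonincreasing, with $G(-\infty)=1$ and $G(\infty)=0$. Let $\ell_1,\dots,\ell_n$ be i.i.d.\ right-continuous step functions with at most $K$ jumps, extended to $\pm\infty$ by their limits. Suppose that, for known $b\ge0$ and $v\ge1$,
\[
|\E\,\ell_1(t)-G(t)|\le b\quad\text{and}\quad\operatorname{Var}\ell_1(t)\le v\qquad\text{for all }t.
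\]
Then one can construct, without knowing $G$, a randomized threshold $\hat t$ such that
\[
\E\,G(\hat t)\le\alpha,\qquad
\alpha-\E\,G(\hat t)+\E\bigl(G(\hat t)-\alpha\bigr)^2\le C_\alpha\Bigl(b+\frac{\Lambda v}n\Bigr).
\]
\end{proposition}

\paragraph{The procedure.} Start from a target $a_1=\beta$ slightly below $\alpha$. Stage $j$ uses a fresh fraction $2^{-j}$ of the data. It finds by bisection a threshold $t_j$ with $G(t_j)\approx a_j$, and computes an independent estimate $e_j$ of the error $G(t_j)-a_j$. The next target is
\[
a_{j+1}=\beta-4e_j .
\]
Finally, we return $t_j$ with probability $3\cdot4^{-j}$.

Each stage is selected four times less often than the previous one, and it corrects that stage's error fourfold. The errors therefore cancel in the marginal coverage. The squared error of stage $j$ grows like $2^j$, which is summable against the weights $4^{-j}$.

Our main theorem states that no valid method does substantially better.

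\begin{theorem}\label{thm:main}
For every $n$, every $K$, every voting rule $\phi$ and every design $\mathsf D$,
\[
\frac{\alpha_*^2}{512}\,\Gamma_n\ \le\ \Reg_n\ \le\ C_\alpha\,\Gamma_{n/\Lambda}\ \le\ C_\alpha\,\Lambda\,\Gamma_n .
\]
The upper bound is attained by a method of the form $A_{\hat t}$.
\end{theorem}

The lower bound covers all valid methods, including those whose output is not one of the sets $A_t$. The constants do not depend on $K$, $\phi$ or $\mathsf D$, so all three may vary with $n$.

\section{Related Work}

Admissible merging under arbitrary dependence is studied by \citet{vovk2021}, \citet{vovk2022} and \citet{wang2025}. Aggregation methods with this kind of guarantee include those of \citet{gasparin2024}, \citet{xu2025} and \citet{alami2026}. Selection among predictors that share a calibration set is treated by \citet{yang2025} and \citet{liang2024}. In CP with missing covariates or modalities \citep{zaffran2023,azizi2026}, the aim is coverage for a test point that is itself incomplete. Here the test score uses all $K$ predictors, and it may be unavailable at every calibration point.

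Conformal risk control requires monotone losses \citep{angelopoulos2024}. For non-monotone losses, \citet{angelopoulos2026} obtains a correction of order $n^{-1/2}$, up to logarithms, for general bounded losses. He obtains order $1/n$ under Lipschitz and crossing conditions on the empirical risk. Methods based on confidence bounds, such as Learn then Test \citep{angelopoulos2025} and the label-noise correction of \citet{sesia2025}, also pay order $n^{-1/2}$. Proposition~\ref{prop:feedback} instead assumes that the population risk is close to a monotone function. Its proof combines noisy bisection \citep{karp2007} with the median of means. The feedback step is related in spirit to adaptive conformal inference \citep{gibbs2021} and to randomized multilevel debiasing \citep{rhee2015}.

The closest mathematical work concerns estimation. \citet{polyanskiy2021}, extending \citet{donoho1991}, characterize the minimax risk for a linear functional by dualizing Le Cam's method. We adapt their duality to the objective \eqref{eq:price}, and use a change of measure as in \citet{brown1996}. For the intersection rule and the $\rho$-independent design, estimating $G$ at one threshold is the \emph{lossy population recovery} problem \citep{dvir2012,moitra2013}. \citet{polyanskiy2017} show that its minimax squared error is $n^{-\min\{1,\rho/(1-\rho)\}}$ up to logarithms. The transition at $\rho=1/2$, the unbiased estimator used below and the generating-function technique come from that literature. What we add is the characterization of valid prediction, which has a different objective and a different exponent.

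\section{Our Calibrator For Disjoint and Overlapping Calibration Sets}

\paragraph{Disjoint sets and bounded overlaps.} Letting $n\to\infty$ in Theorem~\ref{thm:main} identifies the rules that a design can support.

\begin{corollary}\label{cor:limit}
Fix $K$, $\phi$ and $\mathsf D$. Let $\Gamma_\infty$ be the uniform distance from $\phi$ to the space of functions $\sum_{O:\,\mathsf D(O)>0}f_O(z_O)$. Then
\[
c_\alpha\Gamma_\infty\le\inf_n\Reg_n\le\limsup_{n\to\infty}\Reg_n\le C_\alpha\Gamma_\infty .
\]
In particular, if the support of $\mathsf D$ consists of the $K$ singletons, then $\Reg_n\to0$ if and only if $\phi$ is a weighted average.
\end{corollary}

With disjoint calibration sets, the all-or-nothing version of UR-WECA is thus the only voting rule whose oracle set can be approached by a valid method.

If each point is shared by $d$ uniformly chosen predictors, $\Gamma_\infty$ is the error of the best polynomial approximation of degree $d$. For the intersection, the degree needed for error $\delta\in[2^{-K},1/3]$ is of order $\sqrt{K\log(1/\delta)}$ \citep{buhrman1999}. As $K$ grows, the limiting regret therefore tends to zero exactly when $d/\sqrt K\to\infty$.

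\paragraph{Random overlaps.} Under the $\rho$-independent design, $\Gamma_\infty=0$ for every rule. The rules nevertheless behave very differently when $K$ grows with $n$.

\begin{theorem}\label{thm:rates}
Consider the $\rho$-independent design with $\rho\in(0,1)$, and let $n\ge2$. The following bounds hold with constants depending only on $\rho$.
\begin{enumerate}
\item[(i)] For every weighted average, $1/(4n)\le\Gamma_n\le1/(\rho n)$.
\item[(ii)] For the intersection and the union with $\rho\ge1/2$, $1/(4n)\le\Gamma_n\le1/n$ for all $K$.
\item[(iii)] For the intersection and the union with $\rho<1/2$,
\[
\frac{c}{\log^2n}\,n^{-\rho/(2-3\rho)}\le\Gamma_n\le C\,n^{-\rho/(2-3\rho)} .
\]
The upper bound holds for all $K$, and the lower bound for $K\ge8\log^3n$.
\item[(iv)] For randomized majority vote, $\Gamma_n\le C/\log n$ for all $K$, and $\Gamma_n\ge c/K$ for even $K\ge C\log n$.
\item[(v)] For majority vote, $\Gamma_n\ge c$ for all $K\ge C\log n$.
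\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Rule & Associated method & $\rho\ge1/2$ & $\rho<1/2$\\
\midrule
Weighted average & UR-WECA & $1/n$ & $1/n$\\
Intersection, union & COLA, WECA & $1/n$ & $n^{-\rho/(2-3\rho)}$ up to $\log^2 n$\\
Randomized majority & CR & $1/\log n$ & $1/\log n$\\
Majority & CM & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Order of the price $\sup_K\Gamma_n$ under the $\rho$-independent design.}
\end{table}

For $\rho<1/2$, the exponent in (iii) lies strictly between two exponents from estimation:
\[
\frac{\rho}{2-2\rho}<\frac{\rho}{2-3\rho}<\frac{\rho}{1-\rho}.
\]
The left one is the cost of subtracting a confidence margin from the best estimate of $G$. The right one is that of the squared estimation error. So confidence margins are polynomially suboptimal, and validity costs polynomially more than estimation.

\paragraph{Calibration subsets of fixed size.} In the experimental design of \citet{alami2026}, each predictor receives at least $60\%$ of the pool. Appendix~\ref{app:fixed} reduces this design to the case $\rho=1/2$. The intersection can then be calibrated with finite-sample validity and regret at most $C_\alpha\Lambda/n+2Ke^{-n/50}$. In the problem of Proposition~\ref{prop:separation}, our set has expected length at most $2\varepsilon+o(1)$ whenever $\log K=o(n)$. Every dependence-free rule has expected length at least $1-\alpha$.

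\section{Conclusion}

We have characterized the cost of aggregating conformal predictors whose calibration sets overlap only in part. For every voting rule and design, one convex program determines the minimax regret up to an iterated logarithm, and its solution yields a valid method. E-value averaging is singled out when the calibration sets are disjoint. With random overlaps, intersections can be calibrated to the true dependence at a polynomial rate essentially regardless of $K$, whereas majority vote requires a sample size exponential in $K$.

\section*{Impact Statement}

This work is theoretical and reports no experiments. Its guarantees concern marginal coverage. They require that membership in the calibration sets be independent of the data, which should be checked in any application.

\appendix

\section{Comparison of prediction set sizes}\label{app:comparison}

\subsection{Regret and excess size}\label{app:size}

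Suppose that the expected size of the prediction set given by $A_t$ equals $\sigma(G(t))$, where $\sigma$ is bounded and twice differentiable at $\alpha$. Then
\[
\sigma(a)\le\sigma(\alpha)+\sigma'(\alpha)(a-\alpha)+C_\sigma(a-\alpha)^2\qquad\text{for all }a\in[0,1].
\]
By \eqref{eq:regret-t}, a valid threshold has expected size at most $\sigma(\alpha)+C_\sigma\Reg_\mu(A_{\hat t})$.

For the converse, let $\phi$ take values in $\{0,1\}$, so that $T$ does not depend on $u$. Define a probability measure on $\R^K$ by $d\nu=2(1-G(T))\,d\mu$. Take no covariates, let $\mathcal Y=[0,1]$, and choose a measurable $s$ that maps Lebesgue measure to $\nu$. Give $Y$ the density $1/\{2(1-G(T(s(y))))\}$. Then $s(Y)\sim\mu$, and the prediction set of a method has expected length $\E\,\nu(\hat A)$, with $u$ integrated out. Since $\alpha-G(T)$ is nonpositive on $A^*$ and nonnegative elsewhere,
\[
\nu(\hat A)-\nu(A^*)=2(1-\alpha)\{\mu(\hat A)-(1-\alpha)\}+2\int_{\hat A\triangle A^*}|G(T)-\alpha|\,d\mu .
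\]
For a valid method, both terms have nonnegative expectation. Hence the oracle set is the shortest valid set, and the excess length is within factors depending on $\alpha$ of \eqref{eq:regret}.

\subsection{Proof of Proposition \ref{prop:separation}}

There are no covariates. Let $Y$ be uniform on $(0,\varepsilon)$ with probability $1-\alpha$, and uniform on $(\varepsilon,2\varepsilon)$ otherwise. Set $s_k(y)=y/\varepsilon$ on $[0,2\varepsilon]$. Divide $(2\varepsilon,1]$ into $K$ equal cells, and let $s_k$ equal $3/2$ on cell $k$ and $0$ on the other cells.

Let $Y'$ be uniform on $[0,1]$ and independent of the data. For $0\le t<3/2$,
\[
\PP(s_k(Y')>t)\le2\varepsilon+1/K\le\alpha/2\le\PP(s_k(Y)>t).
\]
For $3/2\le t\le2$, the two probabilities are $\varepsilon(2-t)$ and $\alpha(2-t)$. Thus $s_k(Y')$ is stochastically smaller than $s_k(Y)$. Given $O_1,\dots,O_n$, each $P_k(Y')$ is therefore a p-variable on its conformal grid. A dependence-free rule accepts $Y'$ with probability at least $1-\alpha$, and this probability is its expected length.

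For the intersection, $G(3/2)=\alpha/2$, and the prediction set lies in $[0,2\varepsilon]$ whenever $\hat t<3/2$. By \eqref{eq:regret-t} and Markov's inequality, $\PP(\hat t\ge3/2)\le4\Reg/\alpha^2$. \qed

\section{Proofs of results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:feedback}}

Write $L(t)=\E\,\ell_1(t)$. We first construct the search used within each stage.

\begin{lemma}\label{lem:search}
Let $a\in[0,1]$ and $\gamma\in(0,1]$ with $b\le\gamma$. Let $m\le n/2$ be an integer with $m\ge\Lambda v/\gamma$. From $2m$ of the functions $\ell_i$ one can compute a threshold $\tau$ such that
\[
\E\bigl(G(\tau)-a\bigr)^2\le33^2\gamma .
\]
\end{lemma}

\begin{proof}
Let $-\infty=\tau_0<\tau_1<\dots<\tau_N=\infty$ consist of $\pm\infty$ and the jump points of the first $m$ functions. Then $N\le mK+1$. From the other $m$ functions, form $\Lambda$ blocks of size $\lfloor m/\Lambda\rfloor\ge v/(2\gamma)$. Let $\hat L(t)$ be the lower median of the block means at $t$.

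Start from $(l,r)=(0,N)$. While $r-l>1$, put $h=\lfloor(l+r)/2\rfloor$, and replace $l$ by $h$ if $\hat L(\tau_h)>a$, and $r$ by $h$ otherwise. Return $\tau=\tau_r$.

Fix $w>0$ with $w^2\ge128\gamma$, so that $w\ge4b$. Each block mean has variance at most $2\gamma$. If $|\hat L(t)-G(t)|\ge w$, then at least half of the block means differ from $L(t)$ by at least $w/2$. By Chebyshev's inequality and independence, for each fixed $t$,
\begin{equation}\label{eq:mom}
\PP\bigl(|\hat L(t)-G(t)|\ge w\bigr)\le2^\Lambda(8\gamma/w^2)^{\Lambda/2}=(32\gamma/w^2)^{\Lambda/2}.
\end{equation}

\emph{Errors of the bisection.} Condition on the grid, and suppose that the final $l$ satisfies $G(\tau_l)\le a-w$. Let $j\ge1$ be the first index with $G(\tau_j)\le a-w$. Consider the step at which $l$ first becomes at least $j$. Just before this step, the search interval contains both $j-1$ and $j$. Its midpoint $h$ satisfies $\hat L(\tau_h)>a\ge G(\tau_h)+w$.

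At most $\lceil\log_2N\rceil$ non-terminal intervals of the bisection tree contain both $j-1$ and $j$, and they do not depend on $\hat L$. The event $G(\tau_r)\ge a+w$ is treated symmetrically. Since $2\lceil\log_2N\rceil\le2^\Lambda$ and $\Lambda\ge4$, a union bound and \eqref{eq:mom} give
\begin{equation}\label{eq:bisect}
\PP\bigl(G(\tau_l)\le a-w\ \text{ or }\ G(\tau_r)\ge a+w\bigr)\le(128\gamma/w^2)^2 .
\end{equation}

\emph{Gaps in the grid.} Suppose that $a-2w>0$. Choose $t<t'$ with $G(t)=a-w$ and $G(t')=a-2w$. The variable $\xi=\ell_1(t)-\ell_1(t')$ has mean at least $w/2$ and variance at most $4v$. By Cauchy--Schwarz, $\PP(\xi\ne0)\ge(\E\xi)^2/\E\xi^2$, so
\[
\PP(\xi=0)\le\bigl(1+w^2/(16v)\bigr)^{-1}.
\]
Hence the grid meets $(t,t']$ except with probability at most $(1+w^2/(16v))^{-m}$. If it does, and $G(\tau_l)>a-w$, then that grid point has index at least $r=l+1$. This gives $G(\tau_r)\ge a-2w$. When $a-2w\le0$, the last inequality is automatic.

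Together with \eqref{eq:bisect}, this shows that
\[
\PP\bigl(|G(\tau)-a|>2w\bigr)\le(128\gamma/w^2)^2+\bigl(1+w^2/(16v)\bigr)^{-m}.
\]
We integrate with respect to $w^2$, bounding the probability by one when $w^2<128\gamma$:
\[
\tfrac14\,\E\bigl(G(\tau)-a\bigr)^2\le128\gamma+128\gamma+\frac{16v}{m-1}\le264\gamma .\qedhere
\]
\end{proof}

\paragraph{Construction.} Put
\[
\gamma=b+\frac{6\Lambda v}n,\qquad\epsilon=\frac{15000\,\gamma}{\alpha_*}.
\]
If $\epsilon>\alpha_*/2$, return $\hat t=\infty$. This is valid, and its regret is at most $2\le C_\alpha\gamma$.

Otherwise let $\beta=\alpha-\epsilon$, so that $\min(\beta,1-\beta)\ge\alpha_*/2$. Let $J$ be the largest integer with $2^J\gamma\le1$. Then $J\ge1$ and $4^{-J}\le\gamma$. For $1\le j\le J$, set
\[
\gamma_j=2^j\gamma,\qquad m_j=\Bigl\lfloor\frac n{3\cdot2^j}\Bigr\rfloor,\qquad p_j=3\cdot4^{-j}.
\]
Since $n/(3\cdot2^j)\ge n\gamma/3\ge1$, we have $m_j\ge n/(6\cdot2^j)\ge\Lambda v/\gamma_j$. Moreover, $\sum_j3m_j\le n$ and $\sum_jp_j\gamma_j\le3\gamma$.

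Start from $a_1=\beta$. At stage $j$, let $a_j^\circ$ be the projection of $a_j$ onto $[0,1]$. Apply Lemma~\ref{lem:search} with target $a_j^\circ$ and parameter $\gamma_j$ to $2m_j$ fresh functions, and call the result $t_j$. Let $\bar\ell_j$ be the mean of $m_j$ further fresh functions, and put
\[
e_j=\bar\ell_j(t_j)-a_j^\circ,\qquad a_{j+1}=\beta-4e_j .
\]
Using independent randomness, return $\hat t=t_j$ with probability $p_j$. With the remaining probability $4^{-J}$, return $\hat t=\infty$.

\paragraph{Second moments.} The lemma applies conditionally on the earlier stages. Therefore
\begin{equation}\label{eq:stage}
\|G(t_j)-a_j^\circ\|_2\le33\sqrt{\gamma_j},\qquad
\|e_j\|_2\le33\sqrt{\gamma_j}+b+\sqrt{v/m_j}\le35\sqrt{\gamma_j}.
\end{equation}
It follows that $\E(a_j-\beta)^2\le9800\,\gamma_j$ for every $j\le J$. The inequality $(x-d)_+\le x^2/(4d)$, with $d=\alpha_*/2$, then gives
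\begin{equation}\label{eq:clip}
\E|a_j^\circ-a_j|\le4900\,\gamma_j/\alpha_* .
\end{equation}

\paragraph{Coverage.} By construction, $p_{j+1}(a_{j+1}-\beta)=-p_je_j$ for $j<J$, and $a_1=\beta$. Since $\bar\ell_j(t_j)-\beta=(a_j^\circ-a_j)+(a_j-\beta)+e_j$, the weighted sum telescopes:
\begin{equation}\label{eq:telescope}
\sum_{j=1}^Jp_j\bigl(\bar\ell_j(t_j)-\beta\bigr)=\sum_{j=1}^Jp_j(a_j^\circ-a_j)+p_Je_J .
\end{equation}
The function $\bar\ell_j$ is independent of $t_j$, so $|\E\,\bar\ell_j(t_j)-\E\,G(t_j)|\le b$. Take expectations in \eqref{eq:telescope}, and use \eqref{eq:stage}, \eqref{eq:clip} and $\gamma_J\le1$:
\[
|\E\,G(\hat t)-\beta|\le b+4^{-J}+\frac{14700\,\gamma}{\alpha_*}+105\cdot4^{-J}\le\epsilon .
\]
Thus $\alpha-2\epsilon\le\E\,G(\hat t)\le\alpha$.

Finally, $|a_j^\circ-\beta|\le|a_j-\beta|$, so
\[
\E\bigl(G(\hat t)-\alpha\bigr)^2\le4^{-J}+3\sum_{j=1}^Jp_j\bigl(33^2\gamma_j+9800\,\gamma_j+\epsilon^2\bigr)\le C_\alpha\gamma .
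\]
This proves the proposition. \qed

\subsection{The dual of the price}

Let $Q(o\mid z)$ be the law of the observation $o=(O,z_O)$. For a signed vector $\Delta$ on $\{0,1\}^K$, write $\Delta Q(o)=\sum_z\Delta(z)Q(o\mid z)$. For a probability vector $\pi$, define
\[
\chi(\Delta,\pi)=\sum_o\frac{\Delta Q(o)^2}{\pi Q(o)},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. By Cauchy--Schwarz, a sum of this form cannot increase when the same Markov kernel is applied to the signed measure and to the reference measure. We refer to this as data processing.

\begin{lemma}\label{lem:dual}
For every $n>0$,
\begin{equation}\label{eq:dual}
\Gamma_n=\max\Bigl\{\langle\Delta,\phi\rangle-\frac n4\chi(\Delta,\pi):\ \sum_z\Delta(z)=0,\ \|\Delta\|_1\le1,\ \pi\text{ a probability vector}\Bigr\}.
\end{equation}
Moreover, if $\sum_z\Delta(z)=0$ and $\langle\Delta,\phi\rangle=\delta>0$, then for every $\pi$,
\begin{equation}\label{eq:witness}
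\Gamma_n\ge\min\Bigl\{\frac\delta{2\|\Delta\|_1},\ \frac{\delta^2}{4n\,\chi(\Delta,\pi)}\Bigr\}.
\end{equation}
Finally, $1/(4n)\le\Gamma_n\le1/2$ for $n\ge1$.
\end{lemma}

\begin{proof}
Write $g=c+h$ with $c\in\R$, and let $Qh(z)=\sum_oQ(o\mid z)h(o)$. Then
\[
\Gamma_n=\inf_{c,h}\ \max_{\|\Delta\|_1\le1,\ \pi}\Bigl\{\langle\Delta,\phi-c-Qh\rangle+\frac1n\langle\pi Q,h^2\rangle\Bigr\}.
\]
The objective is continuous, convex in $(c,h)$ and linear in $(\Delta,\pi)$. The latter pair ranges over a compact convex set. By the minimax theorem we may exchange the infimum and the maximum, and the maximum is attained by upper semicontinuity. The infimum over $c$ is $-\infty$ unless $\sum_z\Delta(z)=0$. Minimizing over each $h(o)$ separately gives \eqref{eq:dual}.

If $\sum_z\Delta(z)=0$ and $\chi(\Delta,\pi)<\infty$, Cauchy--Schwarz gives, for every $g$,
\[
\delta\le b(g)\|\Delta\|_1+\sqrt{v(g)\,\chi(\Delta,\pi)} .
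\]
One of the two terms is at least $\delta/2$, which proves \eqref{eq:witness}.

The constant $g=1/2$ shows that $\Gamma_n\le1/2$. For the lower bound, let $\Delta$ put mass $1/(2n)$ on $(1,\dots,1)$ and $-1/(2n)$ on $(0,\dots,0)$. Let $\pi$ be uniform on these two points. Data processing gives $\chi\le1/n^2$, and \eqref{eq:dual} gives $\Gamma_n\ge1/(4n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Upper bound.} For a joint calibrator $g$, the functions $\ell_i(t)=g(O_i,z_t(S_i)_{O_i})$ are observable. They satisfy the assumptions of Proposition~\ref{prop:feedback} for every $\mu\in\mathcal P$, with $b=b(g)$ and $v=1+v(g)$. Optimizing over $g$ gives
\[
\Reg_n\le C_\alpha\bigl(\Gamma_{n/\Lambda}+\Lambda/n\bigr).
\]
If $n\ge\Lambda$, Lemma~\ref{lem:dual} gives $\Lambda/n\le4\Gamma_{n/\Lambda}$. If $n<\Lambda$, then $\Gamma_{n/\Lambda}\ge\Gamma_1\ge1/4$, and $\hat t=\infty$ suffices. The inequality $\Gamma_{n/\Lambda}\le\Lambda\Gamma_n$ follows from \eqref{eq:price}.

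\paragraph{Lower bound: two distributions.} Write $\Gamma=\Gamma_n$, and let $(\Delta,\pi)$ attain the maximum in \eqref{eq:dual}. Then $\delta=\langle\Delta,\phi\rangle\ge\Gamma$ and $\chi(\Delta,\pi)\le4\delta/n$. After multiplying $\Delta$ by $\Gamma/\delta$, we have
\[
\|\Delta\|_1\le1,\qquad\langle\Delta,\phi\rangle=\Gamma,\qquad\chi(\Delta,\pi)\le4\Gamma/n .
\]
Choose a probability vector $\pi'\ge|\Delta|$. Set $\pi_0=(\pi+\pi')/2$ and $\pi_1=\pi_0+\Delta/2$. These are probability vectors with
\[
|\pi_1-\pi_0|\le\pi_0,\qquad\chi^2(\pi_1Q\,\|\,\pi_0Q)\le2\Gamma/n .
\]

Let $\eta=\alpha_*/2$ and $\xi\sim\mathrm{Unif}(0,1)$. For $j\in\{0,1\}$, define $\mu_j\in\mathcal P$ as the following mixture.
\begin{itemize}
\item With probability $1-\eta$, all $K$ scores equal $1+\xi$.
\item With probability $\eta$, score $k$ equals $\xi+2Z_k$, where $Z\sim\pi_j$ is independent of $\xi$.
\end{itemize}
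The two branches are carried by disjoint sets. The laws agree on the first branch, and $|d\mu_1/d\mu_0-1|\le1$ on the second.

One observation is a function of the branch, $\xi$, $O$ and, on the second branch, $Z_O$. Its $\chi^2$-divergence is thus at most $2\eta\Gamma/n$. Since $2\eta\Gamma\le1/4$, the laws $\PP_0,\PP_1$ of the whole calibration sample satisfy
\begin{equation}\label{eq:chi-n}
\chi^2(\PP_1\,\|\,\PP_0)\le e^{2\eta\Gamma}-1\le4\eta\Gamma .
\end{equation}

For $t\in[1,2]$, the miscoverage under $\mu_j$ is
\[
G_j(t)=(1-\eta)(2-t)+\eta\langle\pi_j,\phi\rangle .
\]
In particular, $G_0(1)\ge\alpha+\eta$ and $G_0(2)\le\alpha-\eta$. The oracle set $A^*$ of $\mu_0$ therefore has its threshold in $(1,2)$, and
\begin{equation}\label{eq:shift}
\mu_1(A^*)=1-\alpha-\eta\Gamma/2 .
\end{equation}
On the second branch $T\notin[1,2]$, so $|G_0(T)-\alpha|\ge\eta$ there.

\paragraph{Lower bound: the cost of validity.} Take any valid method, and let $R$ be its regret under $\mu_0$. Define
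\[
V=\mu_1(\hat A)-\mu_1(A^*),\qquad D=2\int_{\hat A\triangle A^*}|G_0(T)-\alpha|\,d\mu_0 .
\]
Validity under $\mu_1$ and \eqref{eq:shift} give $\E_1V\ge\eta\Gamma/2$. Validity under $\mu_0$ makes both terms of $R$ nonnegative.

The part of $\hat A\triangle A^*$ on the second branch has $\mu_0$-measure at most $D/(2\eta)$. Hence
\[
V\le\mu_0(\hat A)-(1-\alpha)+\frac D{2\eta},\qquad\text{and so}\qquad\E_0V\le\frac R{2\eta}.
\]
Since $G_0(T)$ is uniform under $\mu_0$, we have $D\ge\mu_0(\hat A\triangle A^*)^2/2$. Also $|V|\le2\mu_0(\hat A\triangle A^*)$. Thus $\E_0V^2\le8\,\E_0D\le8R$. By Cauchy--Schwarz and \eqref{eq:chi-n},
\[
\frac{\eta\Gamma}2\le\E_1V\le\E_0V+\sqrt{\chi^2(\PP_1\,\|\,\PP_0)\,\E_0V^2}\le\frac R{2\eta}+\sqrt{32\,\eta\,\Gamma R}.
\]
One of the last two terms is at least $\eta\Gamma/4$. So either $R\ge\eta^2\Gamma/2$ or $R\ge\eta\Gamma/512$. As $\eta\le1/4$, both cases give $R\ge\eta^2\Gamma/128=\alpha_*^2\Gamma/512$. \qed

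\subsection{Proof of Corollary \ref{cor:limit}}

As $n\to\infty$, $\Gamma_n$ decreases to $\inf_gb(g)$. This equals $\Gamma_\infty$, because $\E\,g(O,z_O)=\sum_O\mathsf D(O)g(O,z_O)$. Since $n/\Lambda\to\infty$, the inequalities follow from Theorem~\ref{thm:main}. For singletons, the approximating space consists of the affine functions. The affine voting rules are exactly the weighted averages. \qed

\subsection{Proof of Theorem \ref{thm:rates}}

Constants in this subsection depend only on $\rho$. The lower bounds in (i) and (ii) are in Lemma~\ref{lem:dual}. The map $\phi(z)\mapsto1-\phi(1-z_1,\dots,1-z_K)$ preserves the price and exchanges the union and the intersection, so we treat only the intersection.

\paragraph{Part (i).} The calibrator $g=\rho^{-1}\sum_{k\in O}\omega_kz_k$ is unbiased and lies in $[0,1/\rho]$. Hence $\E g^2\le1/\rho$.

\paragraph{Part (ii).} Let $N=\sum_{k\in O}z_k$. If $z$ has $j$ ones, then $N\sim\mathrm{Bin}(j,\rho)$ and $\E(1-1/\rho)^N=\one\{j=0\}$. So $g=1-(1-1/\rho)^N$ is unbiased, and $|g-1|\le1$ when $\rho\ge1/2$. This is the estimator of \citet{dvir2012}.

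\paragraph{Part (iii), upper bound.} We use the Laguerre polynomials $L_j(x)=\sum_{i=0}^j\binom ji(-x)^i/i!$ and two classical facts \citep[(5.1.9) and (7.21.3)]{szego1975}. For $x\ge0$ and $|w|<1$,
\begin{equation}\label{eq:laguerre}
\sum_{j\ge0}L_j(x)w^j=\frac1{1-w}\exp\Bigl(x-\frac x{1-w}\Bigr),\qquad|L_j(x)|\le e^{x/2}.
\end{equation}
The definition gives $\int_0^\infty e^{-x}L_j(x)\,dx=\one\{j=0\}$. Since $\E\binom Ni=\binom ji\rho^i$, it also gives $\E\,L_N(x/\rho)=L_j(x)$. Set
\[
\lambda=\frac{2\rho\log n}{2-3\rho},\qquad g=1-\int_0^\lambda e^{-x}L_N(x/\rho)\,dx .
\]
By \eqref{eq:laguerre},
\[
b(g)\le2e^{-\lambda/2},\qquad|g-1|\le\frac{2\rho}{1-2\rho}\,e^{\lambda(1/(2\rho)-1)}.
\]
The upper bound follows, because our choice of $\lambda$ satisfies
\begin{equation}\label{eq:balance}
e^{-\lambda/2}=\frac1n\,e^{\lambda(1/\rho-2)}=n^{-\rho/(2-3\rho)} .
\end{equation}

\paragraph{Part (iii), lower bound.} Keep the same $\lambda$. We may assume that $\lambda\ge2$, since bounded $n$ is covered by $\Gamma_n\ge1/(4n)$. Put $\theta=1-1/\lambda$, and define $(d_j)_{j\ge0}$ by
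\[
\sum_jd_jw^j=(w-1)\sum_j\theta^jL_j(\lambda)w^j .
\]
Throw $j$ balls independently and uniformly into $K$ cells, and let $\nu_j$ be the law of the indicator vector of the occupied cells. Set
\[
\Delta=\sum_jd_j\nu_j,\qquad\pi=\sum_j(1-\theta)\theta^j\nu_j .
\]
We have $\sum_jd_j=0$ and $d_0=-1$. Hence $\Delta$ has total mass zero and $\langle\Delta,\phi\rangle=\sum_{j\ge1}d_j=1$. By \eqref{eq:laguerre}, $\|\Delta\|_1\le2\lambda e^{\lambda/2}$.

Since $O$ is observed, $\chi(\Delta,\pi)$ is the average over $O$ of the corresponding conditional quantity $\chi_O$. Fix $O$ and let $p=|O|/K$. The observed votes are generated from the number of balls that land in $O$, by a kernel that does not depend on $j$. By data processing, it suffices to bound $\chi_O$ for this number. Its generating function is obtained by substituting $w=1-p+px$.

Put $r=1-\theta+\theta p$ and $\vartheta=\theta p/r$, so that $1-\theta w=r(1-\vartheta x)$. Under the substitution, the weights $(1-\theta)\theta^j$ become $(1-\vartheta)\vartheta^i$, where $1-\vartheta=(1-\theta)/r\ge1/\lambda$. By \eqref{eq:laguerre}, the series $\sum_jd_jw^j$ becomes
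\[
\frac\vartheta\theta\,(x-1)\,e^{\lambda-\lambda/r}\sum_iL_i(\lambda/r)\,\vartheta^ix^i .
\]
Its $i$-th coefficient is at most $4e^{\lambda-\lambda/(2r)}\vartheta^i$ in absolute value. Therefore
\[
\chi_O\le\frac{16\,e^{2\lambda-\lambda/r}}{(1-\vartheta)^2}\le16\lambda^2e^{2\lambda-\lambda/r}.
\]

If $p\le\rho+1/\lambda$, then $r\le\rho+2/\lambda$, and so $\lambda/r\ge\lambda/\rho-2/\rho^2$. Since $\lambda\le4\rho\log n$, we have $K\ge8\log^3n\ge\lambda^3/(2\rho)$. Hoeffding's inequality then gives
\[
\PP(p>\rho+1/\lambda)\le e^{-2K/\lambda^2}\le e^{-\lambda/\rho}.
\]
Averaging over $O$ yields $\chi(\Delta,\pi)\le C\lambda^2e^{\lambda(2-1/\rho)}$. The claim follows from \eqref{eq:witness} and \eqref{eq:balance}.

\paragraph{Part (iv), upper bound.} By Jackson's theorem, for each $d\ge1$ there is a polynomial $\sum_{j\le d}q_jx^j$ within $C/d$ of $\min(1,2x)$ on $[0,1]$. It is bounded there by an absolute constant. The Markov brothers' inequality gives $\sum_j|q_j|\le C\,T_d(3)\le C\,6^d$, where $T_d$ is the Chebyshev polynomial.

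Each power $\bar z^{\,j}$ is a convex combination of monomials $\prod_{k\in B}z_k$ with $|B|\le j$. Such a monomial has the unbiased estimate $\rho^{-|B|}\one\{B\subseteq O\}\prod_{k\in B}z_k$. We obtain a calibrator with $b(g)\le C/d$ and $|g|\le C(6/\rho)^d$. Take $d=\lceil\log n/(4\log(6/\rho))\rceil$. Then $v(g)/n\le Cn^{-1/2}$, and $\Gamma_n\le C/\log n$.

\paragraph{Parts (iv) and (v), lower bounds.} We construct a signed measure on vote counts near $K/2$ that correlates with the rule but is almost invisible after subsampling. The construction is related to the linear lower bound on the approximate degree of majority \citep{paturi1992}.

Assume that $K\ge16$, and let $h=\lfloor K/8\rfloor$. Let $\psi$ equal $0$ on $[0,1/4]$ and $1$ on $[3/4,1]$, and be linear in between. Its Bernstein polynomial
\[
\Psi(u)=\sum_{i=0}^h\psi(i/h)\binom hiu^i(1-u)^{h-i}
\]
is $2$-Lipschitz on $[0,1]$ and satisfies $\Psi(u)+\Psi(1-u)=1$. For complex $u$ with $|u|\le6^{-4}$,
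\begin{equation}\label{eq:flat}
|\Psi(u)|\le|u|^{h/4}\,3^h\le2^{-h}.
\end{equation}
Put $u(w)=(2-w-w^{-1})/4$ and $f(w)=\Psi(u(w))=\sum_{|i|\le h}f_iw^i$. Since $u(-w)=1-u(w)$, we have $f_0=1/2$. At the point of the unit circle with argument $t$, $u$ equals $\sin^2(t/2)$. So $f$ is $1$-Lipschitz as a function of $t$. Parseval's identity gives $\sum_ii^2f_i^2\le1$, and Cauchy--Schwarz gives $\sum_i|f_i|\le3$.

Let $k_0=\lceil K/2\rceil$. Set $\kappa(w)=1-w^{-1}$ for majority vote, and $\kappa(w)=2-w-w^{-1}$ for randomized majority vote. Define
\[
\sum_jd_jw^j=w^{k_0}\kappa(w)f(w).
\]
These coefficients sum to zero, vanish outside $[K/4,3K/4]$, and satisfy $\sum_j|d_j|\le12$. Let $\Delta$ spread the mass $d_j$ uniformly over the vectors with $j$ ones, and let $\phi_j$ be the value of $\phi$ on such vectors. For majority vote,
\[
\langle\Delta,\phi\rangle=\sum_if_i(\phi_{k_0+i}-\phi_{k_0+i-1})=f_0=\frac12 .
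\]
For randomized majority vote with $K$ even,
\[
\langle\Delta,\phi\rangle=\sum_if_i(2\phi_{k_0+i}-\phi_{k_0+i+1}-\phi_{k_0+i-1})=\frac{2f_0}K=\frac1K .
\]

By symmetry, the observation is uniform given the numbers of observed ones and observed zeros. Hence $\|\Delta Q\|_1$ is the sum of the absolute values of the coefficients of the polynomial
\[
H(x,x')=\sum_jd_j\,\zeta^j\,\zeta'^{\,K-j},\qquad\zeta=1-\rho+\rho x,\quad\zeta'=1-\rho+\rho x' .
\]
Let $|x|=|x'|=1$. Then $1-|\zeta|^2=\frac{1-\rho}\rho|1-\zeta|^2$, and likewise for $\zeta'$. So there is $\eta_\rho\in(0,1)$ with the following property: if $|\zeta|$ and $|\zeta'|$ both exceed $1-\eta_\rho$, then $w=\zeta/\zeta'$ satisfies $|u(w)|\le6^{-4}$ and $|\kappa(w)|\le1$. In that case, \eqref{eq:flat} gives
\[
|H|=\bigl|\zeta^{k_0}\,\zeta'^{\,K-k_0}\,\kappa(w)f(w)\bigr|\le2^{-h}.
\]
In the other case, the support of $(d_j)$ gives $|H|\le12(1-\eta_\rho)^{K/4}$.

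The polynomial $H$ has at most $(K+1)^2$ coefficients, each bounded by its maximum on the torus. Thus $\|\Delta Q\|_1\le Ce^{-cK}$. Take $\pi=|\Delta|/\|\Delta\|_1$. Then $|\Delta Q|\le12\,\pi Q$, and
\[
\chi(\Delta,\pi)\le12\|\Delta Q\|_1\le Ce^{-cK}.
\]
For $K\ge C\log n$ with $C$ large enough, this gives $n\chi(\Delta,\pi)\le1/K$. Inequality \eqref{eq:witness} now yields $\Gamma_n\ge c$ for majority vote and $\Gamma_n\ge c/K$ for randomized majority vote. \qed

\section{Details on calibration subsets of fixed size}\label{app:fixed}

Suppose that the predictors receive independent, uniformly random subsets of the pool, of sizes $m_k\ge0.6n$. We may realize subset $k$ as the first $m_k$ entries of an independent uniform permutation of $[n]$.

Draw independent $M_k\sim\mathrm{Bin}(n,1/2)$. The first $M_k$ entries of these permutations form exactly the $1/2$-independent design. If $M_k\le m_k$ for every $k$, these entries are available by random subsampling, and we apply the method of Theorem~\ref{thm:main} to them. Otherwise we return $\mathcal Y$.

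The resulting set always contains the one that would be returned under the $1/2$-independent design, so it is valid. By Hoeffding's inequality, the two sets differ with probability at most $Ke^{-n/50}$. Each term of \eqref{eq:regret} increases by at most this amount. For the intersection, Theorems~\ref{thm:main} and~\ref{thm:rates}(ii) then give regret at most $C_\alpha\Lambda/n+2Ke^{-n/50}$.

\section{Discussion and Future Directions}

\paragraph{Missing outputs.} Let $s_k$ be the residual of the $k$-th coordinate of a multivariate response. The intersection rule then gives a box that covers all $K$ coordinates jointly. Our results show how to calibrate this box when each coordinate of each calibration response is observed independently with probability $\rho$, even if no response is complete.

\paragraph{Remaining gaps.} We do not know whether the factor $\Lambda$ in Theorem~\ref{thm:main} is necessary, and Theorem~\ref{thm:rates}(iii) leaves a factor $\log^2n$. The numerical constants in Proposition~\ref{prop:feedback} are large and would have to be reduced for practical use. The program \eqref{eq:price} can have size exponential in $K$, although the upper bounds in Theorem~\ref{thm:rates} use explicit calibrators.

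\paragraph{Other aggregation rules.} The characterization concerns a fixed voting rule. Extending it to real-valued merging functions, such as averages of smoothly calibrated e-values, and to rules selected on the calibration data themselves, remains open.

\end{document}
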